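\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\frakS}{\mathfrak{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{assume}{Assumption}
\numberwithin{equation}{section}

\title[Robbins-Monro without Convexity]{Robbins-Monro for Gaussian Approximation on Hilbert Spaces: Mean and Covariance without Convexity}
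\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A probability measure on a Hilbert space can be summarized by a Gaussian that is close to it in relative entropy. Simpson and Watkins proved that a truncated Robbins-Monro algorithm finds such a Gaussian, provided that the covariance is frozen and the objective is uniformly convex on the region explored. We remove both restrictions. The search may range over all Gaussians equivalent to the reference measure, and the only quantitative hypothesis is a local second moment bound on the derivatives of the potential. For every Robbins-Monro step sequence, the truncations almost surely cease and the iterates approach, in norm, a compact connected set of critical points. For steps such as $n^{-\gamma}$ with $2/3<\gamma\le 1$, the Gaussians converge in total variation to a single critical point, at which the second variation is nonnegative. For generic targets and every step sequence, they converge to a strict local minimizer. Coercivity, compactness, a {\L}ojasiewicz inequality and excitation of unstable directions are all derived from the structure of the problem. The abstract convergence theorem behind these results contains the fixed and expanding trust region theorems of Simpson and Watkins.
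\end{abstract}

\maketitle

\section{Introduction}

Pinski, Simpson, Stuart and Weber \cite{PSSW1,PSSW2} developed a theory of Gaussian approximation for measures of the form
\begin{equation}
\label{e:target}
\frac{d\mu}{d\mu_0}(u)=\frac{1}{Z_\mu}e^{-\Phi(u)},
\end{equation}
where $\mu_0=N(m_0,C_0)$ is a Gaussian on a separable Hilbert space $\calH$. Such measures describe conditioned diffusions and the solutions of Bayesian inverse problems. A Gaussian $\nu$ is judged by its relative entropy,
\[
\calR(\nu||\mu)=\E^\nu\left[\log\frac{d\nu}{d\mu}\right],
\]
taken to be infinite unless $\nu\ll\mu$. In \cite{PSSW2}, the mean and a parameterized covariance of $\nu$ were computed by the Robbins-Monro algorithm (RM), \cite{RM}, without a convergence proof.

Simpson and Watkins \cite{SW} supplied a proof under two restrictions. The covariance of $\nu$ is held at $C_0$, and the second variation of the relative entropy is uniformly positive, either everywhere or on a trust region that is known to contain a minimizer. They close with two questions: what happens when there are several roots, and how the covariance can be included. Both matter in practice, since the targets of interest are often multimodal, and their fluctuations may be very different from those of $\mu_0$.

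This paper answers both questions. Our main result, Theorem \ref{t:main}, gives almost sure (a.s.) convergence of the mean and the full covariance to the critical set, with no convexity, no lower bound on $\Phi$, and no information on the location of a root. Under a mild restriction on the steps, the limit is a single Gaussian satisfying the first and second order optimality conditions. When the covariance is frozen, our moment hypothesis is exactly the one in \cite{SW}.

\subsection{Robbins-Monro}

RM looks for a zero of $f(x)=\E[F(x,Z)]$ by moving from $X_n$ to $X_n-a_{n+1}F(X_n,Z_{n+1})$, with independent copies $Z_n$ of $Z$. For us, $x=(m,A)$, where $m$ is the mean and the Hilbert-Schmidt operator $A$ specifies the precision, $C_0^{-1}(I+A)$. Taking $m_0=0$, a step consists of drawing $u_{n+1}$ from the current Gaussian and setting
\begin{equation}
\label{e:iteration}
\begin{split}
m_{n+1}&=(1-a_{n+1})m_n-a_{n+1}C_0\Phi'(u_{n+1}),\\
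A_{n+1}&=(1-a_{n+1})A_n+a_{n+1}C_0\Phi''(u_{n+1}).
\end{split}
\end{equation}
The first line is the iteration of \cite{SW}. The second is the natural gradient update of the precision, which is familiar from variational inference in $\R^d$, \cite{OA,SK,KR}.

There is now a substantial convergence theory for Gaussian variational inference in $\R^d$. It covers Bures-Wasserstein methods \cite{Lambert,Diao}, reparameterization gradients \cite{Kim}, and natural gradients \cite{WG,SFH,GHF,FR}. Convergence to a minimizer is obtained there from conjugacy or some form of convexity. For general targets, the conclusions known to us concern approximate stationarity, or stationarity of limit points, and they use global smoothness or a compact parameter set; see, for instance, \cite{Diao,Kim,LAFN}. To our knowledge, Theorem \ref{t:main} is the first convergence result for a stochastic algorithm over all Gaussians equivalent to $\mu_0$ in infinite dimensions, and its conclusions for nonconvex $\Phi$ are new in finite dimensions as well.

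\subsection{Trust Regions and Truncations}

The iteration \eqref{e:iteration} can blow up, and it can destroy the positivity of $I+A$. Both difficulties are handled by the truncations of Chen and Zhu, \cite{CZ,Chen,Lelong}. Let $\calD$ be an open subset of a separable Hilbert space $\calX$, let $F$ be jointly measurable and defined for $x\in\calD$, and fix Borel sets
\[
U_\circ\subseteq U_0\subseteq U_1\subseteq\cdots\subseteq\calD.
\]
Starting from $X_0\in U_\circ$ and $\sigma_0=0$, put
\begin{equation}
\label{e:algorithm}
\begin{gathered}
\tilde X_{n+1}=X_n-a_{n+1}F(X_n,Z_{n+1}),\\
(X_{n+1},\sigma_{n+1})=\begin{cases}
(\tilde X_{n+1},\sigma_n),&\tilde X_{n+1}\in U_{\sigma_n},\\
(X_0^{(\sigma_n)},\sigma_n+1),&\text{otherwise}.
\end{cases}
\end{gathered}
\end{equation}
The restart points $X_0^{(k)}\in U_\circ$ are allowed to be random. A fixed trust region is the case in which all of the $U_k$ coincide.

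Theorems 2.1 and 2.2 of \cite{SW} show that $X_n\to x_\star$ if
\begin{equation}
\label{e:SW}
\inf_{r\le\norm{x-x_\star}\le r'}\inner{x-x_\star}{f(x)}>0\quad\text{for all }0<r<r',
\end{equation}
with $x$ ranging over the trust regions. This permits only one root. Other infinite dimensional results on convergence to a distinguished root can be found in \cite{YZ,KaR}. For nonconvex problems in Hilbert space, Geiersbach and Scarinci \cite{GS} prove that strong limit points are stationary, should any exist.

More is known in $\R^d$. Lyapunov functions give stability of truncated algorithms and convergence to a set of roots, \cite{Chen,AMP}. A {\L}ojasiewicz inequality gives a single limit, \cite{Tadic,DK,QMM}. Noise that excites the unstable directions rules out strict saddles, \cite{Pemantle,BD}. We carry these methods over to Hilbert spaces. The main work is then to show that relative entropy satisfies their hypotheses automatically:
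\begin{itemize}
\item it is coercive, simply because $\mu\ll\mu_0$;
\item its preconditioned gradient is a compact perturbation of the identity;
\item it is real analytic in $(m,A)$, even when $\Phi$ is not analytic;
\item its sampling noise has a nonzero unstable component at every strict saddle.
\end{itemize}

\subsection{Outline}

Section \ref{s:convergence} contains the abstract theory of \eqref{e:algorithm}. The main theorem is stated and proved in Section \ref{s:kl}. Section \ref{s:examples} applies it to the nonconvex examples of \cite{PSSW2,SW}, and Section \ref{s:disc} describes its limitations.

\section{Convergence of Robbins-Monro}
\label{s:convergence}

Let $\calF_n$ be a filtration to which $(X_n,Z_n)$ is adapted, with $Z_{n+1}$ independent of $\calF_n$. We write
\begin{gather*}
F_{n+1}=F(X_n,Z_{n+1}),\qquad \delta M_{n+1}=F_{n+1}-f(X_n),\\
t_n=\sum_{i\le n}a_i,\qquad r_n=\sum_{i>n}a_i^2,\qquad \sigma_\infty=\lim_n\sigma_n.
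\end{gather*}
Note that $X_n\in U_{\sigma_n}$ for all $n$. The hypotheses are as follows.

\begin{assume}
\label{a:lyap}
There is a function $V\in C^1(\calD)$ with these properties. Each $U_k$ lies in a convex subset of $\calD$ on which $V$ is bounded below and $\nabla V$ is bounded and Lipschitz. There exist $c_0<c_1$, $\rho>0$ and $k_0$ such that $V\le c_0$ on $U_\circ$, and $B_\rho(x)\subseteq U_{k_0}$ for every $x\in U_{k_0}$ with $V(x)\le c_1$.
\end{assume}

\begin{assume}
\label{a:ps}
The function $W=\inner{\nabla V}{f}$ is nonnegative on each $U_k$. There is a set $\Lambda\subseteq\calD$ such that any sequence in a single $U_k$ along which $W\to0$ has a subsequence converging to a point of $\Lambda$.
\end{assume}

\begin{assume}
\label{a:moment}
$\sup_{x\in U_k}\E[\norm{F(x,Z)}^2]<\infty$ for each $k$.
\end{assume}

\begin{assume}
\label{a:steps}
The steps are positive, with $t_n\to\infty$ and $r_0<\infty$.
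\end{assume}

Assumption \ref{a:ps} is a Palais-Smale condition. To single out one limit, we need one more hypothesis.

\begin{assume}
\label{a:loj}
On each $U_k$, $f$ is Lipschitz and $W\ge c(\norm{f}^2+\norm{\nabla V}^2)$ for some $c=c(k)>0$. For each $x_\star\in\Lambda$ there are $\theta\in(0,1)$ and $C$ such that $|V(x)-V(x_\star)|^\theta\le C\norm{\nabla V(x)}$ near $x_\star$.
\end{assume}

\begin{thm}
\label{t:set}
Under Assumptions \ref{a:lyap}--\ref{a:steps}, a.s., $\sigma_\infty$ is finite, $V(X_n)$ converges, and $\{X_n\}$ is relatively compact in $\calX$. Its limit points form a compact connected subset of $\Lambda$.
\end{thm}

\begin{thm}
\label{t:point}
Suppose that Assumptions \ref{a:lyap}--\ref{a:loj} hold, and that
\begin{equation}
\label{e:beta}
\sum_n a_n^2t_n^\beta<\infty\quad\text{for some }\beta>1.
\end{equation}
Then, a.s., $X_n$ converges to a point $X_\infty\in\Lambda$, and $\norm{X_n-X_\infty}=O(t_n^{-\delta})$ for some random $\delta>0$. If $V$ is $C^2$ near $X_\infty$ and $V''(X_\infty)$ is invertible, one may take $\delta=\beta/2$.
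\end{thm}

Condition \eqref{e:beta} is the one used in $\R^d$ in \cite{QMM}. It holds for $a_n=an^{-\gamma}$ with $2/3<\gamma\le1$.

Both abstract theorems of \cite{SW} are the case $V(x)=\norm{x-x_\star}^2$, $\Lambda=\{x_\star\}$ of Theorem \ref{t:set}. Their trust regions are bounded, so \eqref{e:SW} implies Assumption \ref{a:ps}. Assumption \ref{a:lyap} is immediate for balls that expand to fill $\calX$. For a fixed trust region, they require $U_\circ\subseteq B_{R_0}(x_\star)$ and $B_{R_1}(x_\star)\subseteq U_0$ with $R_0<R_1$. We may then take $\rho=(R_1-R_0)/2$, $c_0=R_0^2$ and $c_1=(R_0+\rho)^2$.

We begin with two elementary facts. By Assumption \ref{a:lyap}, there are constants $L_k>0$ such that
\begin{equation}
\label{e:taylor}
V(y)\le V(x)+\inner{\nabla V(x)}{y-x}+L_k\norm{y-x}^2,\quad x,y\in U_k.
\end{equation}
Hence, whenever $X_n,\tilde X_{n+1}\in U_k$,
\begin{equation}
\label{e:descent}
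\begin{split}
V(\tilde X_{n+1})\le V(X_n)&-a_{n+1}W(X_n)-a_{n+1}\inner{\nabla V(X_n)}{\delta M_{n+1}}\\
&+L_ka_{n+1}^2\norm{F_{n+1}}^2.
\end{split}
\end{equation}

\begin{prop}
\label{p:series}
Let Assumptions \ref{a:lyap}, \ref{a:moment} and \ref{a:steps} hold, fix $k$, and let $I_n=1_{X_n\in U_k}$. Then the following series converge a.s.:
\begin{gather*}
\sum I_na_{n+1}\delta M_{n+1},\qquad
\sum I_na_{n+1}\inner{\nabla V(X_n)}{\delta M_{n+1}},\\
\sum I_na_{n+1}^2\norm{F_{n+1}}^2.
\end{gather*}
\end{prop}

\begin{proof}
The partial sums of the first two are $L^2$ bounded martingales with values in a Hilbert space. The third has nonnegative terms and finite mean.
\end{proof}

\subsection{Finite Truncations}

We estimate the probability that a restart is followed by another one. This requires no information about the set of roots.

\begin{lem}
\label{l:truncations}
Under Assumptions \ref{a:lyap}--\ref{a:steps}, there is a constant $C$ such that
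\[
\Prob(\sigma_\infty>k)\le Cr_k\,\Prob(\sigma_\infty\ge k),\quad k\ge k_0.
\]
In particular, $\sigma_\infty$ is a.s. finite and has exponential moments of every order.
\end{lem}

\begin{proof}
There are two steps.
\begin{enumerate}[\upshape 1.]
\item Let $\mathcal L=\{x\in U_{k_0}\mid V(x)\le c_1\}$ and $\tau=\inf\{n\mid\sigma_n=k\}$, so that $\tau\ge k$. With $I_n=1_{\tau\le n,\,X_n\in\mathcal L}$, define
\begin{align*}
N_1&=\sum_nI_na_{n+1}^2\norm{F_{n+1}}^2,\\
N_2&=\sup_j\Big|\sum_{n\le j}I_na_{n+1}\inner{\nabla V(X_n)}{\delta M_{n+1}}\Big|.
\end{align*}
Assumption \ref{a:moment} on $U_{k_0}$ and Doob's inequality give $\E[N_1+N_2^2]\le Cr_k\Prob(\tau<\infty)$, with $C$ independent of $k$. By Markov's inequality, the bounds
\begin{equation}
\label{e:good}
N_1<\rho^2,\qquad L_{k_0}N_1+N_2\le c_1-c_0
\end{equation}
fail with probability at most $C'r_k\Prob(\tau<\infty)$.

\item Suppose that $\tau<\infty$ and \eqref{e:good} holds. We have $X_\tau\in U_\circ\subseteq\mathcal L$. Assume that $X_\tau,\dots,X_n\in\mathcal L$, with no truncation after time $\tau$. Then $\|\tilde X_{n+1}-X_n\|<\rho$, so $\tilde X_{n+1}\in U_{k_0}\subseteq U_k$ and the move is accepted. Summing \eqref{e:descent} from $\tau$ to $n$ gives $V(X_{n+1})\le c_0+N_2+L_{k_0}N_1\le c_1$. Thus $X_{n+1}\in\mathcal L$, and, by induction, $\sigma_\infty=k$.\qedhere
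\end{enumerate}
\end{proof}

\subsection{Proof of Convergence}

By Lemma \ref{l:truncations}, it is enough to fix $k$ and argue on the event $\{\sigma_\infty=k\}$. On this event, the whole sequence lies in $U_k$, and $X_{n+1}=\tilde X_{n+1}$ for large $n$.

\begin{proof}[Proof of Theorem \ref{t:set}]
We use three steps.
\begin{enumerate}[\upshape 1.]
\item The last two terms in \eqref{e:descent} form convergent series, and $V$ is bounded below on $U_k$. As in the argument of Robbins and Siegmund \cite{RS}, it follows that $V(X_n)$ converges and $\sum a_{n+1}W(X_n)<\infty$.

\item Define $\eps_n>0$ by $\eps_n^2=n^{-1}+\sum_{i\ge n}a_{i+1}W(X_i)$, so that $\eps_n\to0$. Since $\sum a_i=\infty$, there is a first $n'\ge n$ with $W(X_{n'})\le\eps_n$. Then $\eps_n(t_{n'}-t_n)\le\eps_n^2$. By Assumption \ref{a:moment}, $f$ is bounded on $U_k$, so
\[
\norm{X_{n'}-X_n}\le\eps_n\sup_{U_k}\norm f+\Big\|\sum_{n<i\le n'}a_i\delta M_i\Big\|\to0.
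\]

\item Apply Assumption \ref{a:ps} to the points $X_{n'}$. It shows that every subsequence of $\{X_n\}$ has a further subsequence converging to a point of $\Lambda$. Finally, $X_{n+1}-X_n\to0$ by Proposition \ref{p:series}, and a relatively compact sequence with vanishing increments has a connected limit set.\qedhere
\end{enumerate}
\end{proof}

For the second theorem we group the iterates into windows of fixed duration, as in \cite{Tadic,QMM}.

\begin{proof}[Proof of Theorem \ref{t:point}]
We use four steps. Let $c=c(k)$, and let $L\ge L_k$ be a Lipschitz constant for $f$ on $U_k$. Assumption \ref{a:loj} implies $\norm{\nabla V}\le c^{-1}\norm f$ on $U_k$.
\begin{enumerate}[\upshape 1.]
\item Fix $h\in(0,1/(4L)]$, to be chosen in terms of $c$ and $L$. Set $n_j=\min\{n\mid t_n\ge jh\}$, $Y_j=X_{n_j}$, $g_j=\norm{f(Y_j)}$, and
\begin{align*}
d_j&=\max_{n_j\le n\le n_{j+1}}\norm{X_n-Y_j},\\
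s_j&=\max_{n_j\le n\le n_{j+1}}\Big\|\sum_{n_j<i\le n}a_i\delta M_i1_{X_{i-1}\in U_k}\Big\|.
\end{align*}
By Doob's inequality, $\E\sum j^\beta s_j^2\le C\sum a_i^2t_i^\beta<\infty$. Therefore, a.s., $\sum_{i\ge j}s_i^2=O(j^{-\beta})$. From now on $j$ is large, so that $h_j=t_{n_{j+1}}-t_{n_j}\in[h/2,2h]$, and $C$ may depend on the realization.

\item The recursion gives $d_j\le2h(g_j+Ld_j)+s_j$, and so
\begin{equation}
\label{e:dj}
d_j\le4hg_j+2s_j.
\end{equation}
It also gives
\[
\norm{Y_{j+1}-Y_j+h_jf(Y_j)}\le2hLd_j+s_j\le8Lh^2g_j+2s_j.
\]
Inserting these bounds in \eqref{e:taylor}, and taking $h$ small enough,
\begin{equation}
\label{e:window}
\begin{split}
V(Y_{j+1})-V(Y_j)&\le-\tfrac12chg_j^2+c^{-1}g_j(8Lh^2g_j+2s_j)+Ld_j^2\\
&\le-\tfrac14chg_j^2+Cs_j^2.
\end{split}
\end{equation}

\item On the compact limit set, $V$ equals $V_\infty=\lim V(X_n)$. Cover this set by finitely many of the neighborhoods in Assumption \ref{a:loj}. We obtain $|V(Y_j)-V_\infty|^\theta\le Cg_j$ for one $\theta<1$. Since $\theta$ may be increased, we can assume that $\kappa=1/(2\theta-1)$ belongs to $(1,\beta]$. Summing \eqref{e:window},
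\[
E_j:=\sum_{i\ge j}g_i^2\le C\big(g_j^{1/\theta}+j^{-\kappa}\big).
\]
Some $i\in[j,2j)$ has $g_i^2\le E_j/j$. Hence
\[
E_{2j}\le E_i\le C\big((E_j/j)^{1/(2\theta)}+j^{-\kappa}\big).
\]
Because $(\kappa+1)/(2\theta)=\kappa$, the numbers $w_l=2^{l\kappa}E_{2^l}$ satisfy $w_{l+1}\le C(w_l^{1/(2\theta)}+1)$. As $2\theta>1$, they are bounded. Thus $E_j=O(j^{-\kappa})$.

\item By \eqref{e:dj} and Cauchy-Schwarz, $\sum_{j\le i<2j}d_i=O(j^{(1-\kappa)/2})$. Summing over dyadic blocks shows that $X_n$ converges, with $\delta=(\kappa-1)/2$. Also, $\nabla V(X_\infty)=0$, since $g_j\to0$.

If $V''(X_\infty)$ is invertible, then $\norm{Y_j-X_\infty}\le Cg_j$ and $|V(Y_j)-V_\infty|\le Cg_j^2$. We may then take $\kappa=\beta$ in Step 3, and $\norm{Y_j-X_\infty}+d_j=O(j^{-\beta/2})$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Unstable Roots}

To exclude saddles, we follow the strategy of \cite{Pemantle,BD} and track the displacement from an invariant manifold. Since only second moments are available, we prove the probabilistic ingredient in the form that we need.

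\begin{lem}
\label{l:repel}
Let Assumption \ref{a:steps} hold. Suppose that adapted sequences in $\R^d$ satisfy
\[
z_{n+1}=\bar z_n+a_{n+1}\xi_{n+1}+e_{n+1},\qquad |\bar z_n|\ge|z_n|,
\]
and that, for constants $c,C>0$,
\begin{gather*}
\E[\xi_{n+1}\mid\calF_n]=0,\qquad \E[|\xi_{n+1}|\mid\calF_n]\ge c,\\
\E[|\xi_{n+1}|^2\mid\calF_n]\le C,\qquad \E[|e_{n+1}|\mid\calF_n]\le Ca_{n+1}^2.
\end{gather*}
Then $\Prob(z_n\to0)=0$.
\end{lem}

\begin{proof}
Suppose that $\Omega_0=\{z_n\to0\}$ has positive probability. We reach a contradiction in three steps.
\begin{enumerate}[\upshape 1.]
\item Fix $\eps\in(0,1/4)$. By L\'evy's zero-one law, for every large $N$ there is an event in $\calF_N$ given which $\Omega_0$ has probability at least $1-\eps$. We condition on this event, write $r=r_N\le1$, and let $\varphi(z)=(r+|z|^2)^{1/2}$. This function is convex and $1$-Lipschitz. For $n,j\ge N$, put
\begin{gather*}
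D_{n+1}=\varphi(\bar z_n+a_{n+1}\xi_{n+1})-\varphi(\bar z_n),\qquad b_n=\E[D_{n+1}\mid\calF_n]\ge0,\\
H_j=\sum_{N\le n<j}(D_{n+1}-b_n),\qquad e_*=\sum_{n>N}|e_n|.
\end{gather*}
Then $H$ is a centered martingale with $\sup_j\E H_j^2\le Cr$, and $\E e_*\le Cr$. Moreover,
\[
\varphi(\bar z_{n+1})\ge\varphi(z_{n+1})\ge\varphi(\bar z_n)+D_{n+1}-|e_{n+1}|.
\]
Summing, we find that on $\Omega_0$, for every $j\ge N$,
\begin{equation}
\label{e:repel}
\varphi(\bar z_j)+\sum_{n\ge j}b_n\le\sqrt r+H_j-H_\infty+e_*.
\end{equation}

\item By \eqref{e:repel} and the inequalities of Doob and Markov, there is a $K=K(C)$ for which
\[
\Omega_1=\Omega_0\cap\Big\{\sup_{j\ge N}|\bar z_j|\le K\sqrt r\Big\}
\]
has probability at least $1/2$. With $K'=2C/c$, we have $\E[|\xi_{n+1}|1_{|\xi_{n+1}|\le K'}\mid\calF_n]\ge c/2$. The corresponding second moment is therefore at least $c^2/4$.

Now $a_{n+1}\le\sqrt r$ and $\varphi''(z)\ge r\varphi(z)^{-3}I$. Expand $D_{n+1}$ to first order. The linear term has conditional mean zero, and the remainder is nonnegative. Keeping the remainder only where $|\xi_{n+1}|\le K'$, we get
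\[
b_n\ge\frac{c^2a_{n+1}^2}{8(1+(K+K')^2)^{3/2}\sqrt r}\quad\text{whenever }|\bar z_n|\le K\sqrt r.
\]
Hence $\sum_{n\ge N}b_n\ge c'\sqrt r$ on $\Omega_1$, where $c'>0$ depends only on $c$ and $C$.

\item Take $j=N$ in \eqref{e:repel}, use $\varphi\ge\sqrt r$, and integrate over $\Omega_0$. Since $\E H_\infty=0$,
\[
\tfrac12c'\sqrt r\le\E[H_\infty1_{\Omega_0^c}]+Cr\le\sqrt{C\eps r}+Cr.
\]
This is false if $\eps$ is small and $N$ is large.\qedhere
\end{enumerate}
\end{proof}

\begin{prop}
\label{p:unstable}
Let Assumption \ref{a:steps} hold. Let $x_\star$ be a root near which $f$ is smooth and $\E[\norm{F(x,Z)}^2]$ is bounded. Suppose that $I-f'(x_\star)$ is compact, and that $f'(x_\star)$ is self-adjoint for an equivalent inner product and has a negative eigenvalue. Let $P$ be the spectral projection for its negative eigenvalues, and assume
\begin{equation}
\label{e:excite}
\liminf_{x\to x_\star}\E\norm{P(F(x,Z)-f(x))}>0.
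\end{equation}
Then $x_\star$ has an open neighborhood $O$ such that
\[
\Prob(\sigma_\infty<\infty\text{ and }X_n\text{ converges to a root in }O)=0.
\]
\end{prop}

\begin{proof}
We use the equivalent inner product and take $x_\star=0$. There are two steps.
\begin{enumerate}[\upshape 1.]
\item The spectrum of $f'(0)$ can accumulate only at $1$. Thus $P\calX$ is finite dimensional, and $-f'(0)\ge\lambda>0$ on it. The center-stable manifold theorem, \cite{Gallay}, provides a $C^3$ map $\psi$ from a neighborhood of $0$ in $(I-P)\calX$ to $P\calX$, with $\psi(0)=0$ and $\psi'(0)=0$, whose graph is locally invariant for $\dot x=-f(x)$. Define
\[
y(x)=Px-\psi((I-P)x),\qquad w(x)=-y'(x)f(x).
\]
Then $y'(0)=P$, $w'(0)=-Pf'(0)$, and $w$ vanishes on the graph. The point $x-y(x)$ lies on the graph, so
\[
w(x)=\int_0^1w'(x-sy(x))y(x)\,ds.
\]
On a small ball $O$ about $0$, it follows that
\begin{equation}
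\label{e:outward}
\inner{w(x)}{y(x)}\ge\tfrac12\lambda\norm{y(x)}^2.
\end{equation}
In particular, $y$ vanishes at every root in $O$. Shrinking $O$, we have $\E\norm{y'(x)(F(x,Z)-f(x))}\ge c>0$ there, by \eqref{e:excite}. After multiplication by a smooth cutoff equal to one on $O$, we may also assume that $y$ is defined on $\calX$ and has a bounded, Lipschitz derivative.

\item Fix $N_0$. Let $\tau$ be the first $n\ge N_0$ at which $X_n\notin O$ or $\sigma_n\ne\sigma_{N_0}$. Set $z_{N_0}=y(X_{N_0})$, and $z_{n+1}=y(\tilde X_{n+1})$ for $N_0\le n<\tau$. For these $n$, Taylor's formula gives the recursion of Lemma \ref{l:repel}, with
\begin{gather*}
\bar z_n=y(X_n)+a_{n+1}w(X_n),\qquad \xi_{n+1}=-y'(X_n)\delta M_{n+1},\\
\norm{e_{n+1}}\le Ca_{n+1}^2\norm{F_{n+1}}^2.
\end{gather*}
Here $\norm{\bar z_n}\ge\norm{z_n}$ by \eqref{e:outward}. For $n\ge\tau$, let $z_{n+1}=z_n\pm a_{n+1}e$, with a fixed unit vector $e\in P\calX$ and independent fair signs on an enlarged probability space. Lemma \ref{l:repel} applies to this sequence. If $\tau=\infty$ and $X_n$ converges to a root in $O$, then $z_n\to0$, so this event is null. A union over $N_0$ finishes the proof.\qedhere
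\end{enumerate}
\end{proof}

\section{Minimization of Relative Entropy}
\label{s:kl}

We return to \eqref{e:target}, where $\Phi$ is a real valued Borel function, $Z_\mu<\infty$, and $C_0$ is injective. After a translation, $m_0=0$. Let $\calH^1=C_0^{1/2}\calH$ be the Cameron-Martin space. In this section, inner products and norms of vectors are those of $\calH^1$. For $h\in\calH^1$, $\hat h$ is the measurable linear extension of $\inner h\cdot$ to $\calH$. We refer to \cite{Bogachev} for standard facts on Gaussian measures.

Fix an orthogonal projection $\Pi$ on $\calH^1$. It selects the directions in which the covariance may change. Let $\frakS$ be the Hilbert space of self-adjoint Hilbert-Schmidt operators on $\calH^1$ with $A=\Pi A\Pi$, and define
\begin{gather*}
\calX=\calH^1\times\frakS,\qquad \calD=\{(m,A)\in\calX\mid I+A>0\},\\
K_R=\{x=(m,A)\in\calX\mid\norm x\le R,\ I+A\ge R^{-1}\},\quad R\ge1.
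\end{gather*}
The $K_R$ are closed and convex, and their interiors cover $\calD$. They are not compact unless $\calH$ is finite dimensional.

For $x=(m,A)\in\calD$, write $\Sigma=(I+A)^{-1}$, and let $e_j$ be an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_j$. Let $\nu_x$ be the law of
\begin{equation}
\label{e:sample}
u(x,v)=m+v+\sum_j\hat e_j(v)(\Sigma^{1/2}-I)e_j,\qquad v\sim\mu_0.
\end{equation}
The series converges in $\calH^1$, a.s. Under $\nu_x$, the variables $\hat h$ are jointly Gaussian, with means $\inner hm$ and covariances $\inner{\Sigma h}{h'}$. By the Feldman-H\'ajek theorem, $\nu_x$ is equivalent to $\mu_0$. Our objective is
\[
J(x)=\calR(\nu_x||\mu),
\]
and $\E_x$ denotes expectation under $\nu_x$.

The choice $\Pi=0$ is the problem of \cite{SW}. Projections of finite rank give the finite rank families of \cite{PSSW2}. For $\Pi=I$, the $\nu_x$ are all of the Gaussians equivalent to $\mu_0$, and every other Gaussian has infinite relative entropy.

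\subsection{Application of Robbins-Monro}

We make a single hypothesis on the potential.

\begin{assume}
\label{a:phi}
For $\mu_0$-a.e. $u$, the map $h\mapsto\Phi(u+h)$ is $C^1$ on $\calH^1$, with gradient $D\Phi(u)$ at $h=0$, and the map $h\mapsto\Phi(u+\Pi h)$ is $C^2$, with Hessian $D_\Pi^2\Phi(u)\in\frakS$ at $h=0$. The $\calX$ valued function $G=(-D\Phi,D_\Pi^2\Phi)$ satisfies
\begin{equation}
\label{e:G}
\sup_{x\in K_R}\E_x[\norm G^2]<\infty\quad\text{for every }R.
\end{equation}
\end{assume}

In terms of derivatives in $\calH$, $D\Phi=C_0\Phi'$ and $D_\Pi^2\Phi=\Pi C_0\Phi''\Pi$. For $\Pi=0$, no second derivative is involved, and \eqref{e:G} says that $\E\|C_0^{1/2}\Phi'(m+v)\|_\calH^2$ is bounded on bounded subsets of $\calH^1$, as in \cite[Theorem 3.1]{SW}.

Using a jointly measurable version of \eqref{e:sample}, set
\begin{equation}
\label{e:F}
F(x,v)=x-G(u(x,v)),\qquad T(x)=\E_x[G],\qquad f(x)=x-T(x).
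\end{equation}
For $\Pi=I$, this gives the iteration \eqref{e:iteration}. We run \eqref{e:algorithm} with any trust regions such that each $U_k$ lies in some $K_R$ and each $K_R$ lies in some $U_k$. For example, $U_k=K_{k+1}$ will do for every target.

\begin{thm}
\label{t:main}
Under Assumptions \ref{a:steps} and \ref{a:phi}, $J$ is real analytic on $\calD$, and the following statements hold a.s.
\begin{enumerate}[\upshape (a)]
\item Only finitely many truncations occur, $J(X_n)$ converges, and $\{X_n\}$ is relatively compact in $\calX$. Its limit points form a compact connected set of critical points of $J$.
\item If the steps satisfy \eqref{e:beta}, then $X_n$ converges to a single critical point $X_\infty$, and $\norm{X_n-X_\infty}=O(t_n^{-\delta})$ for some random $\delta>0$. If $J''(X_\infty)$ is invertible, one may take $\delta=\beta/2$.
\item Whenever $X_n$ converges, its limit satisfies $J''(X_\infty)\ge0$, and
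\[
\norm{\nu_{X_n}-\nu_{X_\infty}}_{\mathrm{TV}}^2+\calR(\nu_{X_n}||\nu_{X_\infty})=O(\norm{X_n-X_\infty}^2).
\]
\end{enumerate}
\end{thm}

If $\Pi=0$ and $J$ is uniformly convex, there is only one critical point, and (a) reduces to the expanding trust region statement of \cite[Theorem 3.1]{SW}.

For convex potentials, and for generic ones, \eqref{e:beta} can be dropped. To describe the perturbations, let $\eta=(b,B)\in\calX$, with spectral decomposition $B=\sum\lambda_j\phi_j\otimes\phi_j$, and put
\[
Q_\eta=\hat b-\tfrac12\sum_j\lambda_j(\hat\phi_j^2-1).
\]
This is the sum of a first and a second order Wiener-It\^o integral, and $\eta\mapsto Q_\eta$ is a bounded linear map into $L^2(\mu_0)$.

\begin{cor}
\label{c:allsteps}
Let Assumptions \ref{a:steps} and \ref{a:phi} hold.
\begin{enumerate}[\upshape (a)]
\item If $h\mapsto\Phi(u+h)$ is convex on $\calH^1$ for a.e. $u$, then $J$ has a unique minimizer, $J''$ is invertible there, and $X_n$ converges to it a.s.
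\item Suppose that $e^{-\Phi}\in L^q(\mu_0)$ for some $q>1$. For all $\eta$ in a residual subset of a ball about $0$ in $\calX$, the algorithm for the potential $\Phi-Q_\eta$ converges a.s. to a strict local minimizer of the corresponding relative entropy, with invertible Hessian. The residual set does not depend on the steps.
\end{enumerate}
\end{cor}

Replacing $\Phi$ by $\Phi-Q_\eta$ changes the target in the same way as a small change of the Gaussian $\mu_0$ in \eqref{e:target}. For $\Pi=0$, it is a shift of $m_0$.

\subsection{Structure of the Relative Entropy}

The $\nu_x$ form an exponential family. Multiplying the one dimensional densities in the eigenbasis of $A$ gives
\begin{equation}
\label{e:density}
\frac{d\nu_x}{d\mu_0}=\frac{e^{Q_{\eta(x)}}}{\E^{\mu_0}[e^{Q_{\eta(x)}}]},\qquad \eta(x)=((I+A)m,A).
\end{equation}
For a direction $w=(h,B)\in\calX$, we have $\eta'(x)w=((I+A)h+Bm,B)$, and we define the score
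\[
s_w=Q_{\eta'(x)w}-\E_x[Q_{\eta'(x)w}].
\]
Analytic dependence on the parameter is a classical feature of exponential families. The following version has constants that do not depend on the dimension.

\begin{lem}
\label{l:analytic}
Let $x\in K_R$, and let $g\in L^2(\nu_x)$ take values in a separable Hilbert space. Then $y\mapsto\E_y[g]$ and $y\mapsto\calR(\nu_y||\nu_x)$ are real analytic near $x$. The derivative of the first at $x$ is $w\mapsto\E_x[gs_w]$. This operator is compact, with norm at most $C_R\norm g_{L^2(\nu_x)}$. The second function is $O(\norm{y-x}^2)$.
\end{lem}

\begin{proof}
There are three steps.
\begin{enumerate}[\upshape 1.]
\item For $\eta=(b,B)$,
\begin{align}
\label{e:mean}
\E_x[Q_\eta]&=\inner bm-\tfrac12\inner{Bm}m-\tfrac12\tr(B(\Sigma-I)),\\
\label{e:variance}
\Var_x(Q_\eta)&=\|\Sigma^{1/2}(b-Bm)\|^2+\tfrac12\|\Sigma^{1/2}B\Sigma^{1/2}\|_\HS^2.
\end{align}
If $B$ has finite rank, these are finite dimensional Gaussian identities. They extend to all $B$, because the right sides are continuous in $\eta$, and convergence in $L^2(\mu_0)$ implies convergence in $\nu_x$-probability. In particular, $\norm{Q_\eta}_{L^2(\nu_x)}\le c\norm\eta$ with $c=c(R)$, and $\norm{s_w}_{L^2(\nu_x)}\le C_R\norm w$.

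\item Gaussian polynomials of degree at most two, and their $L^2$ limits, satisfy the hypercontractive bound $\norm Q_{L^q}\le(q-1)\norm Q_{L^2}$ for $q\ge2$; see \cite[Chapter 5]{Janson}. By H\"older's inequality,
\[
\frac1{k!}\norm{Q_{\eta_1}\cdots Q_{\eta_k}}_{L^2(\nu_x)}\le\frac{(2ck)^k}{k!}\prod_i\norm{\eta_i}\le(2ec)^k\prod_i\norm{\eta_i}.
\]
The exponential series therefore shows that $\eta\mapsto e^{Q_\eta}\in L^2(\nu_x)$ is analytic near $0$. Since $y\mapsto\eta(y)$ is a polynomial,
\[
\ell_y:=\frac{d\nu_y}{d\nu_x}=\frac{e^{Q_{\eta(y)-\eta(x)}}}{\E_x[e^{Q_{\eta(y)-\eta(x)}}]}\in L^2(\nu_x)
\]
is analytic near $y=x$. Its derivative at $x$ is $w\mapsto s_w$.

\item The operator $s\mapsto\E_x[gs]$ on $L^2(\nu_x)$ has Hilbert-Schmidt norm $\norm g_{L^2(\nu_x)}$. This proves the claims about $\E_y[g]=\E_x[g\ell_y]$. Finally,
\[
\calR(\nu_y||\nu_x)=\E_x[\ell_yQ_{\eta(y)-\eta(x)}]-\log\E_x[e^{Q_{\eta(y)-\eta(x)}}]
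\]
is analytic near $x$ and attains its minimum, zero, at $x$.\qedhere
\end{enumerate}
\end{proof}

We next compare the sets $K_R$ with the sublevel sets of $J$. Part (b) is a quantitative form of the Feldman-H\'ajek dichotomy. It is the reason that no growth condition on $\Phi$ is needed for stability.

\begin{lem}
\label{l:coercive}
\begin{enumerate}[\upshape (a)]
\item For each $R$ there is a $q>1$ such that the densities $d\nu_x/d\mu_0$, $x\in K_R$, are bounded in $L^q(\mu_0)$.
\item For each $M$ there is an $R$ such that $\{x\in\calD\mid J(x)\le M\}\subseteq K_R$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $m_j=\inner m{e_j}$. The first step proves (a), and the other two prove (b).
\begin{enumerate}[\upshape 1.]
\item The denominator in \eqref{e:density} is at least one, by Jensen's inequality. For $q=1+1/(2R)$ and $x\in K_R$, we have $1+q\alpha_j\ge1/(2R)$. Hence
\begin{align*}
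\log\E^{\mu_0}[e^{qQ_{\eta(x)}}]&=\frac12\sum_j\left(q\alpha_j-\log(1+q\alpha_j)+\frac{q^2(1+\alpha_j)^2m_j^2}{1+q\alpha_j}\right)\\
&\le C_R\sum_j(\alpha_j^2+m_j^2)\le C_RR^2.
\end{align*}

\item Suppose that $J(x)\le M$. Restricting the measures to a partition $\{E,E^c\}$ can only decrease relative entropy, so
\[
\nu_x(E)\log\frac1{\mu(E)}\le M+\log2.
\]
Since $\mu\ll\mu_0$, there is a $\delta>0$, depending only on $M$ and $\mu$, such that $\mu_0(E)\le\delta$ implies $\nu_x(E)\le1/2$. By Markov's inequality, this applies to $E=\{d\nu_x/d\mu_0>1/\delta\}$. The Hellinger affinity therefore satisfies
\[
H(x):=\E_x\big[(d\nu_x/d\mu_0)^{-1/2}\big]\ge\tfrac12\sqrt\delta.
\]

\item The affinity factorizes over the coordinates $\hat e_j$, and
\[
-\log H(x)=\sum_j\left(\frac12\log\cosh\frac{\log(1+\alpha_j)}2+\frac{(1+\alpha_j)m_j^2}{4(2+\alpha_j)}\right).
\]
All terms are nonnegative, and the sum is bounded in terms of $\delta$. This first bounds $\sup_j|\log(1+\alpha_j)|$. On the resulting range, the $j$th summand is at least $c_\delta(\alpha_j^2+m_j^2)$. This bounds $\norm x$.\qedhere
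\end{enumerate}
\end{proof}

The gradient formula below extends the finite dimensional identities used in \cite{OA}. Define an operator on $\calX$ by
\[
\Gamma_x(h,B)=\big(h,\tfrac12\Sigma B\Sigma\big).
\]
It is self-adjoint. On each $K_R$, it is bounded, uniformly positive, and Lipschitz in $x$.

\begin{prop}
\label{p:structure}
Under Assumption \ref{a:phi}, $J$ and $T$ are real analytic on $\calD$, and
\begin{equation}
\label{e:gradient}
\nabla J(x)=\Gamma_xf(x).
\end{equation}
Each $T'(x)$ is compact. For each $R$, $T$ is Lipschitz on $K_R$, and $T(K_R)$ is relatively compact in $\calX$.
\end{prop}

\begin{proof}
We use four steps.
\begin{enumerate}[\upshape 1.]
\item By Lemma \ref{l:analytic} and \eqref{e:G}, $T$ is analytic, and $T'(x)$ is compact and uniformly bounded on the convex set $K_R$.

The law of $G$ under $\mu_0$ is tight. By Lemma \ref{l:coercive}(a), for any $\eps>0$ there is then a compact set $\mathcal K\subseteq\calX$ with $\nu_x(G\notin\mathcal K)\le\eps$ for all $x\in K_R$. By Cauchy-Schwarz and \eqref{e:G}, $T(x)$ is within $C_R\sqrt\eps$ of $\E_x[G1_{G\in\mathcal K}]$. The latter belongs to the closed convex hull of $\mathcal K\cup\{0\}$, which is compact. Thus $T(K_R)$ is totally bounded.

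\item We claim that $\Phi\in L^2(\nu_x)$ for each $x$. The Gaussian Poincar\'e inequality, applied to the bounded functions $\Phi_N=N\tanh(\Phi/N)$, gives
\[
\Var_x(\Phi_N)\le\norm\Sigma\E_x[\norm{D\Phi}^2].
\]
Since $|\Phi_N|\le|\Phi|<\infty$, the medians of the $\Phi_N$ are bounded. The variance bound then shows that their means are bounded. Fatou's lemma proves the claim.

\item Fix $x$. By \eqref{e:target} and \eqref{e:density}, up to a constant independent of $y$,
\begin{equation}
\label{e:split}
J(y)=\calR(\nu_y||\nu_x)+\E_y[Q_{\eta(x)}]+\E_y[\Phi].
\end{equation}
By Lemma \ref{l:analytic}, all three terms are analytic near $x$. Differentiate at $y=x$ in the direction $w=(h,B)$. The first term contributes nothing. By \eqref{e:mean}, the second contributes $\inner mh+\frac12\tr(A\Sigma B\Sigma)$. The third contributes $\E_x[\Phi s_w]$. So \eqref{e:gradient} will follow from
\begin{equation}
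\label{e:price}
\E_x[\Phi s_w]=\inner{\E_x[D\Phi]}h-\tfrac12\tr\big(\E_x[D_\Pi^2\Phi]\Sigma B\Sigma\big).
\end{equation}

\item For $e\in\calH^1$, let $\zeta_e=\hat e-\inner em$. One dimensional Gaussian integration by parts, along lines parallel to $\Sigma e$, gives
\[
\E_x[g\zeta_e]=\E_x[\partial_{\Sigma e}g]
\]
whenever $g$ is $C^1$ on almost every such line and both integrands are integrable. If $w=(h,0)$, then $s_w=\zeta_{(I+A)h}$, and \eqref{e:price} follows. If $w=(0,e\otimes e)$ with $e=\Pi e$, then $s_w=-\frac12(\zeta_e^2-\inner{\Sigma e}e)$. Integrating by parts twice,
\[
\E_x[\Phi(\zeta_e^2-\inner{\Sigma e}e)]=\E_x[\zeta_e\partial_{\Sigma e}\Phi]=\E_x[\partial^2_{\Sigma e}\Phi].
\]
Since $\Sigma e$ is in the range of $\Pi$, this is again \eqref{e:price}. These two kinds of directions span a dense subspace of $\calX$, and both sides of \eqref{e:price} are linear and continuous in $w$.\qedhere
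\end{enumerate}
\end{proof}

\subsection{Proof of Convergence}

We use the {\L}ojasiewicz-Simon inequality in the following form, \cite[Theorem 1]{FM}. If $J$ is real analytic near a critical point $x_\star$ in a Hilbert space, and $J''(x_\star)$ is Fredholm of index zero, then $|J(x)-J(x_\star)|^\theta\le C\norm{\nabla J(x)}$ near $x_\star$, for some $\theta\in[1/2,1)$ and $C$.

\begin{proof}[Proof of Theorem \ref{t:main}]
Take $V=J$, and let $\Lambda$ be the set of roots of $f$. By \eqref{e:gradient}, this is the critical set of $J$. There are four steps.
\begin{enumerate}[\upshape 1.]
\item Assumption \ref{a:moment} follows from \eqref{e:G}. We have $J\ge0$, and, by Proposition \ref{p:structure}, $f$ and $\nabla J$ are bounded and Lipschitz on each $K_R$. In particular, $c_0=\sup_{U_\circ}J$ is finite. Let $c_1=c_0+1$. By Lemma \ref{l:coercive}(b), $\{J\le c_1\}$ lies in some $K_R$. Balls of radius $\rho=1/(2R)$ centered in $K_R$ are contained in $K_{2R}$, and hence in some $U_{k_0}$. This verifies Assumption \ref{a:lyap}.

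\item On $K_R$,
\[
W=\inner{\Gamma_xf}f\ge c_R(\norm f^2+\norm{\nabla J}^2).
\]
Suppose that $x_j\in K_R$ and $W(x_j)\to0$. Then $x_j-T(x_j)\to0$. As $T(K_R)$ is relatively compact, a subsequence of $x_j$ converges. Its limit is in $K_R$ and is a root. This verifies Assumption \ref{a:ps}, and (a) follows from Theorem \ref{t:set}.

\item At a root $x_\star$,
\begin{equation}
\label{e:hessian}
J''(x_\star)=\Gamma_{x_\star}f'(x_\star)=\Gamma_{x_\star}(I-T'(x_\star)).
\end{equation}
This is a compact perturbation of an invertible operator, so it is Fredholm of index zero. The {\L}ojasiewicz-Simon inequality completes the verification of Assumption \ref{a:loj}, and (b) follows from Theorem \ref{t:point}.

\item Let $x_\star$ be a root at which $J''$ fails to be nonnegative. By \eqref{e:hessian}, $f'(x_\star)$ is self-adjoint for the inner product $\inner{\Gamma_{x_\star}\cdot}{\cdot}$, and it has a negative eigenvalue. Let $P$ be as in Proposition \ref{p:unstable}. The expectation in \eqref{e:excite} is
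\[
\E_x\norm{P(G-T(x))}.
\]
It is continuous at $x_\star$, because $T$ is continuous and $d\nu_x/d\nu_{x_\star}\to1$ in $L^2(\nu_{x_\star})$.

Suppose that it vanishes at $x_\star$. Then $PG$ is $\nu_{x_\star}$-a.s. constant. All of the $\nu_x$ are equivalent, so $PT$ is constant on $\calD$, and $Pf'(x_\star)=P$. Applying this identity to an eigenvector with negative eigenvalue gives a contradiction. Thus \eqref{e:excite} holds.

Since $\calX$ is separable, countably many of the neighborhoods from Proposition \ref{p:unstable} cover all such roots. Hence, a.s., none of these roots is the limit. The estimate in (c) follows from Lemma \ref{l:analytic} and Pinsker's inequality.\qedhere
\end{enumerate}
\end{proof}

For the corollary, we use the convexity of relative entropy in location and scale, which is well known in $\R^d$ (see \cite{Lambert,Kim}), and a transversality argument. A similar generic convergence statement for self-interacting diffusions appears in \cite{BR}.

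\begin{proof}[Proof of Corollary \ref{c:allsteps}]
The first step proves (a), and the other two prove (b).
\begin{enumerate}[\upshape 1.]
\item Use the coordinates $(m,S)$, where $S=\Sigma^{1/2}-I$ ranges over the convex set $\{S\in\frakS\mid I+S>0\}$. The bijection $S\mapsto A=(I+S)^{-2}-I$ is a diffeomorphism. Indeed, if $s_i$ are the eigenvalues of $I+S$, its derivative multiplies matrix entries by $-(s_i+s_j)/(s_is_j)^2$.

The sample \eqref{e:sample} is affine in $(m,S)$, so $\E_x[\Phi]$ is convex. Also,
\[
\calR(\nu_x||\mu_0)=\tfrac12\norm m^2+\tfrac12\norm S_\HS^2+\tr(S-\log(I+S)),
\]
and the last term is convex. Hence $J=\calR(\nu_x||\mu_0)+\E_x[\Phi]+\log Z_\mu$ is uniformly convex in $(m,S)$. It has at most one critical point, which must be a global minimizer with invertible Hessian. Theorem \ref{t:main}(a) gives both existence and convergence.

\item By H\"older's inequality, $e^{-\Phi+Q_\eta}$ is $\mu_0$-integrable for small $\eta=(b,B)$. Along $\calH^1$, $Q_\eta$ is a quadratic polynomial, with gradient $b-\sum\lambda_j\hat\phi_j\phi_j$ and Hessian $-B$. Therefore $\Phi-Q_\eta$ satisfies Assumption \ref{a:phi}, and its regression function is
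\[
f_\eta(x)=f(x)-(b-Bm,B).
\]
Let $L_m(b,B)=(b+Bm,B)$, an invertible operator on $\calX$, and put $\Psi(x)=L_mf(x)$. Then $L_mf_\eta(x)=\Psi(x)-\eta$. So the roots of $f_\eta$ are the points of $\Psi^{-1}(\eta)$, and $L_mf_\eta'(x)=\Psi'(x)$ at each of them.

\item Write $f_2(x)\in\frakS$ for the second component of $f(x)$. For $w=(h,B')$,
\[
\Psi'(x)w=L_m(I-T'(x))w+(f_2(x)h,0).
\]
This is a compact perturbation of $L_m$, so $\Psi$ is a smooth Fredholm map of index zero. By the Sard-Smale theorem \cite{Smale}, its regular values form a residual set. For a regular value $\eta$, $f_\eta'$ is invertible at every root, and so the roots are isolated. The connected limit set in Theorem \ref{t:main}(a) is then a single point. The Hessian there is invertible by \eqref{e:hessian}, and nonnegative by Theorem \ref{t:main}(c). The limit is thus a strict local minimizer.\qedhere
\end{enumerate}
\end{proof}

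\section{Examples}
\label{s:examples}

Assumption \ref{a:phi} can usually be checked by inspection. Let $X$ be a separable Banach space of full $\mu_0$ measure, continuously embedded in $\calH$. Suppose that $\Phi\in C^2(X)$, with
\begin{equation}
\label{e:growth}
\norm{\Phi'(u)}+\norm{\Phi''(u)}\le Ce^{C\norm u_X}
\end{equation}
in the norms of linear and bilinear forms on $X$. For independent $v,v'\sim\mu_0$,
\[
\norm{D\Phi(u)}_{\calH^1}^2=\E|\Phi'(u)v|^2,\qquad \|D_\Pi^2\Phi(u)\|_\HS^2\le\E|\Phi''(u)(v,v')|^2.
\]
By Fernique's theorem, $\norm G$ has moments of all orders under $\mu_0$. Lemma \ref{l:coercive}(a) and H\"older's inequality then give \eqref{e:G}, for every $\Pi$.

\subsection{Scalar and Planar Problems}

The scalar double well of \cite{SW} has $\mu_0=N(0,1)$, $\Phi(u)=(4-u^2)^2/(4\eps)$ and $\Pi=0$. Here
\[
f(m)=\eps^{-1}(m^3-m)+m.
\]
For $0<\eps<1$, the roots are $0$ and $\pm\sqrt{1-\eps}$, and $f'(0)<0$. The result of \cite{SW} needs a trust region that isolates one of the minimizers. By Theorem \ref{t:main}(a) and (c), expanding trust regions give a.s. convergence to one of $\pm\sqrt{1-\eps}$, for all steps satisfying Assumption \ref{a:steps}.

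In the plane, take $\mu_0=N(0,I)$, $\Phi(u)=(5-|u|^2)^2/(4\eps)$ and $\Pi=0$. Then $f(m)=\eps^{-1}(|m|^2-1)m+m$, and the minimizers fill the circle $|m|^2=1-\eps$. Condition \eqref{e:SW} fails in every neighborhood of every minimizer, so no choice of trust region restores it. Under \eqref{e:beta}, Theorem \ref{t:main} gives a.s. convergence to a single point of the circle.

\subsection{Path Space Problem}

Let $\mu_0$ be the Brownian bridge in $\R^d$. Then $C_0^{-1}=-d^2/dt^2$ with Dirichlet conditions, and $\calH^1=H_0^1(0,1)$. For a fixed path $\bar m$ joining the prescribed endpoints, let
\[
\Phi(u)=\eps^{-1}\int_0^1\mathcal V(\bar m(t)+u(t))\,dt.
\]
Assume that $\mathcal V\in C^2(\R^d)$ is bounded below, and that its first two derivatives grow at most exponentially. Then $Z_\mu<\infty$, and \eqref{e:growth} holds on the space of continuous paths. Theorem \ref{t:main} applies for every $\eps>0$ and every $\Pi$. This covers the double well $\mathcal V(z)=(4-z^2)^2/4$. For that potential, \cite{SW} obtained only local convergence of the mean, on the basis of a numerically computed spectrum.

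With $\Pi=I$, there is no need to store a general operator. Suppose that the initial and restart values of $A$ have the form $C_0b$, where $b$ is multiplication by a continuous, symmetric matrix valued function. Then $A_n=C_0b_n$ for all $n$, the precision is $-d^2/dt^2+b_n$, and an accepted step reads
\[
b_{n+1}=(1-a_{n+1})b_n+a_{n+1}\eps^{-1}\mathcal V''(\bar m+u_{n+1}).
\]
This is the Schr\"odinger parameterization of \cite{PSSW2}, where a Sobolev penalty on $b$ was added to control minimizing sequences. The present algorithm needs no penalty. Any limit point $x_\star$ is critical among all Gaussians equivalent to $\mu_0$. Since $x_\star=T(x_\star)$, its precision is again of Schr\"odinger form, with the continuous potential $\eps^{-1}\E_{x_\star}[\mathcal V''(\bar m(t)+u(t))]$.

\subsection{Inverse Problem}

The groundwater flow example of \cite{PSSW2} has $\Phi(u)=c\sum_j|p(x_j;u)-y_j|^2$, with $c>0$, finitely many observations $y_j$, and
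\[
p(x;u)=p^-+(p^+-p^-)\frac{\int_0^xe^{-u(z)}\,dz}{\int_0^1e^{-u(z)}\,dz}.
\]
The prior is carried by continuous functions. On that space, $\Phi$ is smooth and nonnegative, and it satisfies \eqref{e:growth}. Theorem \ref{t:main} therefore applies to \eqref{e:F} for all data and noise levels, both for the finite rank families used in \cite{PSSW2} and for the full covariance.

\section{Discussion}
\label{s:disc}

Truncated RM can be used to fit both the mean and the covariance of a Gaussian on a Hilbert space, under a moment bound alone. Convexity and prior knowledge of a root are unnecessary, and one sequence of trust regions serves for all targets. For $a_n=an^{-\gamma}$ with $2/3<\gamma<1$, and a limit with invertible Hessian, Theorem \ref{t:main} gives $\calR(\nu_{X_n}||\nu_{X_\infty})=O(n^{1-2\gamma+\eps})$ for every $\eps>0$.

Several things are not proved here. If the critical set contains a continuum and \eqref{e:beta} fails, we obtain only a connected set of limit points. Outside the cases of Corollary \ref{c:allsteps}, a limit with singular Hessian is not shown to be a local minimizer. Degenerate saddles can attract stochastic approximations even in one dimension, \cite{Karatapanis}. For nonconvex potentials, we make no claim about which local minimizer is selected. Our rates are asymptotic, with random constants.

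Finally, the covariance update evaluates $\Phi''$. Formula \eqref{e:price} suggests estimators that avoid second derivatives, but, when $\Pi$ has infinite rank, the obvious ones do not take values in $\frakS$. It would be useful to have a version of Theorem \ref{t:main} for such estimators, with the rank of $\Pi$ increasing during the run.

\end{document}
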